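\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf S}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bd}{\mathbf d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\dS}{\delta_{\rm S}}
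\newcommand{\dL}{\delta_{\rm L}}
\newcommand{\dloc}{\delta_{\rm loc}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\convp}{\stackrel{p}{\longrightarrow}}

\begin{document}
\title{The Sign penalty in proportional dimension: exact asymptotics and the phase transition for sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sign penalty is the ratio between the $\ell_1$ and $\ell_2$ norms of the regression vector. We study it when the covariates are independent and normal, the dimension is proportional to the sample size and the true coefficients take finitely many values. For the logistic deviance and for least squares, we prove a variational formula of Parisi type for the smallest loss attained by vectors with a prescribed empirical distribution. It gives the limit of the global minimum of the penalized objective over a Euclidean ball, for the Sign, SCAD and MCP penalties, with no replica symmetry assumption. It also covers bounded robust losses when no penalty is used. In the noiseless linear model, we deduce that $\ell_1/\ell_2$ minimization has a sharp recovery threshold for every signal distribution of this kind, and we identify the threshold. It always exceeds the one given by a local analysis, and it may lie on either side of the Donoho--Tanner curve.
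\end{abstract}

\section{Introduction}

Non--convex penalties are used in sparse regression to avoid the shrinkage produced by the LASSO. The best known are SCAD and MCP, due to Fan and Li (2001) and Zhang (2010). For logistic regression, Bianco, Boente and Chebi (2019) proposed the scale invariant Sign penalty $\lambda\|\bbe\|_1/\|\bbe\|_2$ and combined it with the deviance and with the bounded losses of Bianco and Yohai (1996). They defined their estimators as global minimizers, obtained the asymptotic behaviour when the dimension $p$ is fixed, and left open the case where $p$ grows with the sample size $n$. In their simulations, however, $p/n$ lies between $0.13$ and $0.8$.

The same ratio had been studied in compressed sensing, where it is minimized subject to linear equations. Yin \textsl{et al.} (2014), Rahimi \textsl{et al.} (2019), Xu \textsl{et al.} (2021) and Yu and Huang (2026) give sufficient conditions under which a sparse vector is a local or global minimizer. These conditions are not sharp, so they cannot be compared with the exact threshold for $\ell_1$ minimization in Donoho and Tanner (2009).

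When $n/p$ has a finite positive limit, convex estimators are well understood, see Amelunxen \textsl{et al.} (2014), Thrampoulidis \textsl{et al.} (2018), Sur and Cand\`es (2019) and Salehi \textsl{et al.} (2019). Without convexity, the inequality of Gordon (1988) only gives a bound, which Vilucchio \textsl{et al.} (2025) show to be exact under a replica symmetry condition. When that condition fails, statistical physics predicts hierarchical formulas. We refer to Bereyhi \textsl{et al.} (2019) for penalized least squares, and to Franz and Parisi (2016), Stojnic (2023) and Montanari and Zhou (2024) for perceptrons and projections of Gaussian data.

In this paper we prove such a formula. We assume that the covariates are independent and normal and that the true coefficients take finitely many values. Theorem \ref{thm:main} gives the smallest deviance, or sum of squares, that a vector with a given empirical distribution can attain. The penalties above depend only on that distribution, so their global minimum over a ball follows. Theorem \ref{thm:threshold} gives the exact recovery threshold of $\ell_1/\ell_2$ minimization in the noiseless linear model. Theorem \ref{thm:compare} shows that neither this method nor $\ell_1$ minimization dominates the other.

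The proof adapts the interpolations of Guerra and Toninelli (2002) and Guerra (2003), adding one observation at a time as in Franz and Leone (2003). It uses the ultrametricity and synchronization results of Panchenko (2013, 2015) and the enriched free energy of Mourrat (2021). Two further observations make the bounds match. First, for a convex loss, the contribution of one observation is concave in the quantile function of the overlap. We obtain this from the stochastic representation of Auffinger and Chen (2015), who used it to prove convexity for convex terminal data. Second, assigning two external fields to the coordinates at random shows that the limit is differentiable. The interpolation can then be chosen adaptively, in the spirit of Barbier and Macris (2019). We claim no priority for the form of the formula, nor for its special cases that correspond to the classical perceptron.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:limit} states the formula and its consequences, and Section \ref{sec:transition} deals with exact recovery. Section \ref{sec:final} discusses the scope of the results. All proofs are in the Appendix.

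\section{Preliminaries: Estimators and profiles}\label{sec:prelim}

For vectors in $\R^p$ we use the normalized quantities $\bu\cdot\bv=\bu^{\top}\bv/p$, $|\bv|=(\bv\cdot\bv)^{1/2}$ and $|\bv|_1=\|\bv\|_1/p$. We put $J(\bbe)=|\bbe|_1/|\bbe|$ and $J(\mathbf 0)=0$. The letter $G$ denotes a standard normal variable, and w.h.p.\ means with probability tending to one.

\subsection{Assumptions}

We observe i.i.d.\ pairs $(y_i,\bx_i)$, $1\le i\le n$, and write $\bX$ for the design matrix. The following assumptions are in force throughout.
\begin{enumerate}[label=\textbf{H\arabic*}]
\item\label{H1} $\bx_i\sim N_p(\mathbf 0,\mathbf I/p)$ and $n/p\to\alpha\in(0,\infty)$.
\item\label{H2} The coordinates of $\bbe_0$ belong to a fixed finite set $\mathcal B\neq\{0\}$. The proportion of them equal to $b\in\mathcal B$ converges to $\pi_b>0$.
\item\label{H3} One of the following holds.
\begin{enumerate}
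\item \textsl{Logistic model.} $y_i|\bx_i\sim Bi(1,F(\bx_i^\top\bbe_0))$, with $F(t)=e^t/(1+e^t)$, and $\ell(y,t)=\log(1+e^t)-yt$.
\item \textsl{Linear model.} $y_i|\bx_i\sim N(\bx_i^\top\bbe_0,\sigma^2)$, with $\sigma\ge0$, and $\ell(y,t)=(y-t)^2$.
\end{enumerate}
\end{enumerate}
Given $R>0$, we consider any global minimizer
\begin{equation}\label{eq:est}
\widehat\bbe_n\in\operatorname*{argmin}_{|\bbe|\le R}\ L_n(\bbe)+I(\bbe),\qquad L_n(\bbe)=\frac1n\sum_{i=1}^n\ell(y_i,\bx_i^\top\bbe).
\end{equation}
Here $I$ is either the Sign penalty $\lambda J$, $\lambda\ge0$, or $I(\bbe)=p^{-1}\sum_jP(\beta_j)$ for a fixed Lipschitz function $P$, such as SCAD or MCP. If the covariates are rescaled to have unit variance, both choices correspond to a penalty parameter of order $n^{-1/2}$.

\subsection{Profiles}

A \textsl{finite profile} is a family $\nu=(\nu_b)_{b\in\mathcal B}$ of finitely supported laws on $\R$. We identify it with a pair $(B_0,B)$ such that $B_0\sim\pi$ and $B|B_0=b\sim\nu_b$, and often just write $B$. The profile $\nu_{\bbe}$ of a vector $\bbe$ consists of the empirical laws of $\{\beta_j:\beta_{0,j}=b\}$. With $\|B\|=(\E B^2)^{1/2}$ and $W_1$ the Wasserstein distance, let
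$$
d(\nu,\nu')=\sum_b\pi_bW_1(\nu_b,\nu_b')+\big|\,\|B\|-\|B'\|\,\big| .
$$
A \textsl{profile} is an element of the completion $\mathcal N$ of this metric space. It consists of laws $\nu_b$ together with a number $\|B\|\ge(\E B^2)^{1/2}$. The excess records the norm carried by $o(p)$ coordinates.

The sets $\mathcal N_R=\{\|B\|\le R\}$ are compact. Multiplication by a scalar, addition of a function of $B_0$ and expectations of Lipschitz functions extend to $\mathcal N$ by continuity. We put $J(B)=\E|B|/\|B\|$, with $J(0)=0$, and $I(B)=\lambda J(B)$ or $\E P(B)$.

\section{The limiting loss}\label{sec:limit}

\subsection{The variational formula}

Let $k\ge1$ and let $m$ be a sequence of levels $0=m_0<m_1<\dots<m_{k+1}=1$. Given a function $g$ and $0\le s_0\le\dots\le s_{k+1}$, put $g_{k+1}=g$ and
\begin{equation}\label{eq:rec}
g_{l-1}(z)=\frac1{m_l}\log\E\exp\big\{m_l\,g_l(z+\sqrt{s_l-s_{l-1}}\,G)\big\},\qquad \mathcal R_s[g]=\E g_0(\sqrt{s_0}\,G).
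\end{equation}
For a finite profile, let $a=\E B_0B/\|B_0\|^2$ and $r=\|B-aB_0\|^2$, and let $\mu_b$ be the law of $B-aB_0$ given $B_0=b$. Let $S\sim N(0,\|B_0\|^2)$ and let $Y$ be a response with linear predictor $S$. For $\vartheta>0$, consider the random concave function $U(z)=-\vartheta\,\ell(Y,aS+z)$. On the sets
$$
\mathcal H=\{0\le h_0\le\dots\le h_k\},\qquad\mathcal Q=\{0\le q_0\le\dots\le q_k\le r\},
$$
define $(h,q)_m=\sum_{l=0}^k(m_{l+1}-m_l)h_lq_l$ and
\begin{align*}
\Phi(q)&=\E\,\mathcal R_{(q,r)}[U],\\
\Psi(h)&=\sum_b\pi_b\inf_W\Big\{\mathcal R_{(h,h_k)}\Big[z\mapsto\log\sum_{\xi\in\operatorname{supp}\mu_b}e^{z\xi-W(\xi)}\Big]+\int W\,d\mu_b\Big\}-\frac{r\,h_k}2,
\end{align*}
where $W$ runs over the real functions on the support of $\mu_b$. Finally, let
\begin{equation}\label{eq:formula}
\mathcal F_\vartheta=\inf_{k,\,m,\,h\in\mathcal H}\ \max_{q\in\mathcal Q}\Big\{\Psi(h)+\alpha\Phi(q)+\frac12(h,q)_m\Big\},\qquad
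\cL_\alpha(\nu)=\sup_{\vartheta>0}\Big\{-\frac{\mathcal F_\vartheta}{\alpha\vartheta}\Big\}.
\end{equation}

\begin{remark}
In the linear model $\Phi$ is explicit. With $q_{k+1}=r$ and $D_l=1+2\vartheta\sum_{j>l}m_j(q_j-q_{j-1})$,
$$
\Phi(q)=-\vartheta\,\frac{\sigma^2+(1-a)^2\|B_0\|^2+q_0}{D_0}-\sum_{l=1}^{k+1}\frac1{2m_l}\log\frac{D_{l-1}}{D_l}.
$$
\end{remark}

\subsection{Asymptotic behaviour of the penalized estimators}

Let $L_n^*(\bbe)=\min\{L_n(\bbe'):\nu_{\bbe'}=\nu_{\bbe}\}$ be the best fit among the vectors with the same profile as $\bbe$.

\begin{theorem}\label{thm:main}
Under \ref{H1} to \ref{H3}, $\cL_\alpha$ extends continuously to $\mathcal N$ and, for every $R>0$,
$$
\sup_{|\bbe|\le R}\big|L_n^*(\bbe)-\cL_\alpha(\nu_{\bbe})\big|\convp0 .
$$
\end{theorem}

\begin{corollary}\label{cor:pen}
Under \ref{H1} to \ref{H3}, the estimator defined in \eqref{eq:est} satisfies
$$
L_n(\widehat\bbe_n)+I(\widehat\bbe_n)\convp\min_{\mathcal N_R}(\cL_\alpha+I),\qquad
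d\Big(\nu_{\widehat\bbe_n},\ \operatorname*{argmin}_{\mathcal N_R}(\cL_\alpha+I)\Big)\convp0 .
$$
For the Sign penalty, $L_n(\widehat\bbe_n)$ and $J(\widehat\bbe_n)$ converge in probability to constants for all but countably many $\lambda$.
\end{corollary}

In particular, $|\widehat\bbe_n-\bbe_0|\convp\|B-B_0\|$ whenever this quantity is the same for all minimizing profiles.

\subsection{Random subspaces and bounded losses}

For $\alpha<1$ let $\cK_\alpha=\{V\in\mathcal N:\cL_\alpha(B_0+V)=0\}$, where $\cL_\alpha$ is computed in the linear model with $\sigma=0$. This set describes the vectors in a random subspace.

\begin{corollary}\label{cor:ker}
Assume \ref{H1} and \ref{H2} with $\alpha<1$. For every $R>0$, the set $\{\nu_{\bv}:\bX\bv=\mathbf 0,\ |\bv|\le R\}$ converges in probability to $\cK_\alpha\cap\mathcal N_R$ in the Hausdorff distance.
\end{corollary}

Thus $\cK_\alpha$ decreases with $\alpha$, and the values of $B_0$ act only as labels. As a by--product, the smallest value of $J$ over the non--zero vectors of $\ker\bX$ converges to $\min\{\E|V|:V\in\cK_\alpha,\ \|V\|=1\}$. This determines the asymptotic diameter of a random proportional section of the $\ell_1$ ball.

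Applied to the column space of $\bX$, the corollary also handles non--convex losses, such as those of Bianco and Yohai (1996), when there is no penalty. For $\eta>0$, let $S_\eta$ be a finitely valued function of $S$ with $\|S-S_\eta\|\le\eta$. Let $\cK^\eta$ be the set $\cK_{1-1/\alpha}$ for the labels $(Y,S_\eta)$.

\begin{corollary}\label{cor:robust}
Assume \ref{H1}, \ref{H2} and the logistic model with $\alpha>1$, and let $\phi(y,t)$ be Lipschitz in $t$. For every $R>0$,
$$
\min_{\|\bX\bbe\|_2^2\le nR^2}\ \frac1n\sum_{i=1}^n\phi(y_i,\bx_i^\top\bbe)\convp
\lim_{\eta\to0}\ \min_{\substack{a\in\R,\ V\in\cK^\eta\\ \|aS_\eta+V\|\le R}}\E\,\phi(Y,aS_\eta+V).
$$
\end{corollary}

\section{The phase transition for exact recovery}\label{sec:transition}

In this section we assume that $\varepsilon=\Pb(B_0\ne0)<1$ and consider the noiseless problem
\begin{equation}\label{eq:l1l2}
\text{minimize }\ \frac{\|\bbe\|_1}{\|\bbe\|_2}\quad\text{subject to }\ \bX\bbe=\bX\bbe_0 .
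\end{equation}
No bound is imposed on $\bbe$. Write $J_0=J(B_0)$ and define
$$
\dS=\sup\big\{\alpha\in(0,1):\ J(B_0+V)<J_0\ \text{ for some }V\in\cK_\alpha\big\}.
$$

\begin{theorem}\label{thm:threshold}
Assume \ref{H1} and \ref{H2} with $\varepsilon<1$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha>\dS$, then w.h.p.\ $\bbe_0$ is the unique solution of \eqref{eq:l1l2}.
\item If $\alpha<\dS$, then w.h.p.\ $\bbe_0$ is not a solution of \eqref{eq:l1l2}.
\end{enumerate}
\end{theorem}

To compare $\dS$ with other thresholds, let $e_0(t)=\Pb(|G|>t)$ and $e_j(t)=\E(|G|-t)_+^j$ for $j\ge1$. The Donoho--Tanner threshold of $\ell_1$ minimization is
$$
\dL=\min_{t\ge0}\big\{\varepsilon(1+t^2)+(1-\varepsilon)e_2(t)\big\}.
$$
Linearizing the ratio at $\bbe_0$ leads instead to
$$
\dloc=\inf_{t\ge0}\Delta(t),\qquad\Delta(t)=\varepsilon+(\varepsilon-J_0^2)\,t^2+(1-\varepsilon)e_2(t),
$$
which is always smaller than $\dL$.

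\begin{theorem}\label{thm:compare}
Assume \ref{H1} and \ref{H2} with $\varepsilon<1$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha>\dloc$, there exists $\rho_0>0$ such that w.h.p.\ $\bbe_0$ is the unique solution of \eqref{eq:l1l2} restricted to $|\bbe-\bbe_0|\le\rho_0$. However, $\dS>\dloc$.
\item If all the non--null coefficients have the same absolute value and $\varepsilon\le0.01$, then $\dS>\dL$.
\item Fix any $\varepsilon\in(0,1)$ and let $B_0$ take the values $0$, $1$ and $b$ with probabilities $1-\varepsilon$, $\varepsilon-1/b$ and $1/b$. Then $\dS<\dL$ for all large $b$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\dloc<\alpha<\dS$, the true vector is a strict local minimizer but loses to a distant competitor. The local analysis can even reverse the comparison with $\ell_1$ minimization. Coefficients of equal size give the smallest possible local threshold, $\dloc=\varepsilon$, yet by (b) sufficiently sparse signals of this kind need more observations than under $\ell_1$ minimization.
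\end{remark}

\section{Concluding remarks}\label{sec:final}

Formula \eqref{eq:formula} describes the global minimum of non--convex penalized problems in proportional dimension, and it locates the recovery threshold of the Sign penalty. The results require an isotropic normal design and finitely valued coefficients. They concern global minimizers and say nothing about the cost of finding them. We have not shown that the minimizing profile in Corollary \ref{cor:pen} is unique, and we have not evaluated $\dS$ numerically. Finally, a non--convex penalty and a non--convex loss are each covered separately. Their combination is not, because Lemma \ref{lem:concave} needs a convex loss and Corollary \ref{cor:robust} needs the absence of a penalty.

\appendix
\section{Appendix: Proofs}

The letters $C$ and $c$ denote positive constants that do not depend on the dimension, and $\bg\sim N_p(\mathbf 0,\mathbf I)$.

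\subsection{Known results}

Besides Gaussian concentration and the usual bounds on the extreme singular values of $\bX$, we use four facts.

\begin{enumerate}[label=\textbf{T\arabic*}]
\item\label{T1} (Gordon, 1988.) If $\mathcal T_p\subset\{|\bv|=1\}$ and $\limsup\E\sup_{\bv\in\mathcal T_p}\bg\cdot\bv<\sqrt\alpha$, then w.h.p.\ $\ker\bX$ does not meet $\mathcal T_p$.

\item\label{T2} (Amelunxen \textsl{et al.}, 2014, Theorem I.) Let $\bz$ be the projection of $\bg$ onto a closed convex cone $\mathcal C_p$. If $\liminf\E|\bz|^2>\alpha$, then w.h.p.\ $\ker\bX$ contains a non--zero vector of $\mathcal C_p$.

\item\label{T3} (Panchenko, 2013, Section 2.3 and Theorem 4.4.) Let $(\omega_\tau)_{\tau\in\mathbb N^k}$ be the weights of the Ruelle cascade with parameters $m_1,\dots,m_k$, and let $\tau\wedge\tau'$ be the depth of the last common ancestor of two leaves. Attach independent marks to the vertices, identically distributed at each depth. Let $X_\tau$ be a fixed function of the marks on the path to $\tau$, with $e^{X_\tau}$ integrable given the root mark. Let $X_0$ be obtained by applying $m_l^{-1}\log\E\exp(m_l\,\cdot)$ to the marks of depth $l=k,\dots,1$. Given the root mark, the unnormalized weights multiplied by $e^{X_\tau-X_0}$ form, after relabelling the tree, a copy of the unnormalized cascade.

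Consequently, $\log\sum_\tau\omega_\tau e^{X_\tau}-X_0$ is the difference of the logarithms of two copies of the total mass. It has conditional mean zero and variance bounded in terms of $m$ alone. Also, two leaves drawn with probabilities proportional to $\omega_\tau e^{X_\tau}$ satisfy $\Pb(\tau\wedge\tau'=l)=m_{l+1}-m_l$. Note that $X_0$ is additive over independent summands.

\item\label{T4} (Panchenko, 2013, Theorems 2.13, 2.14, 2.16 and 2.17.) Let $(R_{ij})_{i,j\ge1}$ be a bounded, exchangeable, positive semidefinite random array with constant diagonal. Suppose that the Ghirlanda--Guerra identities
\begin{equation}\label{eq:GG}
\E A\,\psi(R_{1,s+1})=\frac1s\,\E A\ \E\psi(R_{12})+\frac1s\sum_{j=2}^s\E A\,\psi(R_{1j})
\end{equation}
hold for all $s\ge2$, bounded $\psi$ and bounded functions $A$ of $(R_{ij})_{i,j\le s}$. Then almost surely $R_{12}\ge0$ and the array is ultrametric, that is, $R_{23}\ge\min(R_{12},R_{13})$. Its off--diagonal part is the limit in law of the arrays $(q_{\tau^i\wedge\tau^j})$ sampled from any cascades for which $q_{\tau^1\wedge\tau^2}$ converges in law to $R_{12}$.
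\end{enumerate}

\subsection{The free energy}

Fix a finite profile and $\vartheta>0$. We only use that $U\le0$, $-C\le U''\le0$ and $\E U(0)^2<\infty$. These imply $U'^2\le C|U|$ and $|U(z)|\le C(|U(0)|+z^2)$.

Give labels $b_j\in\mathcal B$ to $N$ coordinates. Let $\Sigma_N$ be the set of $\bxi\in\R^N$ for which the pairs $(b_j,\xi_j)$ have a prescribed empirical law, which we call the type. As $N\to\infty$, we require that the type converge to the law of $(B_0,B-aB_0)$ and have the same support. Thus $\|\bxi\|_2^2/N$ is constant on $\Sigma_N$ and tends to $r$. When we double or halve $N$, we keep the type. Let $\bg_i\sim N_N(\mathbf 0,\mathbf I)$, let $U_i$ be copies of $U$ and let $M$ be Poisson with mean $\alpha N$, all independent.

\begin{proposition}\label{prop:free}
Suppose that $N=2^jN_0$, where $j\to\infty$ and the masses of the type are multiples of $1/N_0$. Then
$$
\frac1N\log\sum_{\bxi\in\Sigma_N}\exp\Big\{\sum_{i\le M}U_i\big(\bg_i^\top\bxi/\sqrt N\big)\Big\}\convp\mathcal F_\vartheta .
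$$
\end{proposition}

If $r=0$ this is the law of large numbers, so assume $r>0$. The proof needs four lemmas. We identify a vector $(q_0,\dots,q_k)$ with the step function equal to $q_l$ on $[m_l,m_{l+1})$.

\begin{lemma}\label{lem:concave}
There is a constant $K$ with the following property. For all levels $m$ and $q\in\mathcal Q$, there exists $\kappa\in\mathcal H$ with $\kappa_k\le K$ such that
\begin{equation}\label{eq:tangent}
\Phi(q')\le\Phi(q)-\frac12\int_0^1\kappa\,(q'-q)
\end{equation}
for every nondecreasing step function $q'$ with values in $[0,r]$.
\end{lemma}

\begin{proof}
Let $\zeta(t)$ be the Lebesgue measure of $\{q\le t\}$. Given $U$, the recursion \eqref{eq:rec} is the Cole--Hopf solution of
$$
\partial_tf+\tfrac12\big(f''+\zeta f'^2\big)=0,\qquad f(r,\cdot)=U,
$$
and $\Phi(q)=\E f(0,0)$. We have $f''\le0$ by Pr\'ekopa's theorem. Also $f''\ge-C$, since at each step the second derivative is an average of the previous one plus a nonnegative variance term. Hence, for a Brownian motion $(W_t)$, the equation
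$$
dX_t=\zeta(t)u_t\,dt+dW_t,\qquad u_t=f'(t,X_t),\qquad X_0=0,
$$
has a strong solution. By It\^o's formula, $u$ is a martingale with $u_r=U'(X_r)$, and
$$
\Phi(q)=\E U(X_r)-\frac12\int_0^r\zeta(t)\,\E u_t^2\,dt .
$$
Thus $\chi(t)=\E u_t^2$ is nondecreasing. Moreover, $\chi(r)\le C\,\E|U(X_r)|\le C|\Phi(q)|\le C\,\E|U(\sqrt rG)|=:K$, by Jensen's inequality.

Let $\tilde\zeta,\tilde u,\tilde X$ be the same objects for $q'$, built with the same $U$ and Brownian motion. By concavity, $U(\tilde X_r)\le U(X_r)+u_r\int_0^r(\tilde\zeta\tilde u-\zeta u)\,dt$. The martingale property then gives
$$
\Phi(q')\le\E U(X_r)+\E\int_0^r\Big(\tilde\zeta u\tilde u-\frac12\tilde\zeta\tilde u^2-\zeta u^2\Big)dt\le\Phi(q)+\frac12\int_0^r(\tilde\zeta-\zeta)\chi\,dt .
$$
By Fubini's theorem and the monotonicity of $\chi$,
$$
\int_0^r(\tilde\zeta-\zeta)\chi\,dt=-\int_0^1\!\int_{q(s)}^{q'(s)}\chi(t)\,dt\,ds\le-\int_0^1\chi(q(s))\,\big(q'(s)-q(s)\big)\,ds .
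$$
Take $\kappa_l=\chi(q_l)$.
\end{proof}

It follows that $\Phi$ is concave and Lipschitz in $L^1$. It therefore extends to all nondecreasing $q:[0,1]\to[0,r]$. If $\bar q\in\mathcal Q$ is the vector of averages of $q$ over the intervals $[m_l,m_{l+1})$, then \eqref{eq:tangent} at $\bar q$ and the Lipschitz bound give
\begin{equation}\label{eq:average}
\Phi(\bar q)-\epsilon_m\le\Phi(q)\le\Phi(\bar q),\qquad\epsilon_m=Kr\max_l(m_{l+1}-m_l).
\end{equation}

We now introduce two systems. For $h\in\mathcal H$, let $Y_j(\tau)$, $j\le N$, be independent centred Gaussian processes with covariance $h_{\tau\wedge\tau'}$, written as sums of marks along the path to $\tau$. The \textsl{simple system} has partition function
$$
Z=\sum_\tau\omega_\tau\sum_{\bxi\in\Sigma_N}\exp\Big\{\sum_{i\le M}U_i\big(\bg_i^\top\bxi/\sqrt N\big)+\sum_{j\le N}\Big(Y_j(\tau)\xi_j-\frac{h_k}2\xi_j^2\Big)\Big\},
$$
and we put $f_N(\alpha,h)=N^{-1}\E\log Z$. Its two overlaps are $R^1=\bxi^\top\bxi'/N$ and $R^2=\tau\wedge\tau'$.

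The \textsl{double system}, with parameter $t\in[0,1]$, has states in $\Sigma_N^2\times\mathbb N^k$. Its two halves receive independent fields with parameters $h+\delta$ and $h-\delta$, both in $\mathcal H$. A Poisson number of terms $U_i$, with mean $2t\alpha N$, act on the whole vector in $\R^{2N}$, with normalization $\sqrt{2N}$. Independent Poisson numbers of terms, with mean $(1-t)\alpha N$, act on each half. Its overlaps $R^1$ and $R^2$ are those of the two halves.

In both systems $\langle\cdot\rangle$ denotes the average over independent draws from the Gibbs measure. For an overlap $R$, let
$$
\Gamma(R)=\E\log\big\langle e^{U(g)}\big\rangle,
$$
where $g$ is a centred Gaussian process with covariance $R$, and $(U,g)$ is independent of the system. Differentiating the Poisson law and integrating by parts, we get
\begin{equation}\label{eq:deriv}
\partial_\alpha f_N=\Gamma(R^1),\qquad\partial_{h_l}f_N=-\frac12\,\E\big\langle R^1\,\mathbf 1\{\tau\wedge\tau'=l\}\big\rangle .
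\end{equation}
These derivatives are bounded, because $\langle U(g)\rangle\le\log\langle e^{U(g)}\rangle\le0$.

We add the usual perturbation. List the non--constant monomials in $(R^1,R^2)$, multiplied by constants so as to be bounded by one. They are covariance kernels with constant diagonal. Let $H_1,H_2,\dots$ be independent centred Gaussian processes with these covariances, realized as sums of marks along paths. We add $N^{1/3}\sum_d2^{-d}u_dH_d$ to the exponent, where the $u_d$ are independent and uniform on $[1,2]$. The symbol $\E$ does not average over $u$. By Jensen's inequality, $\E\log Z$ changes by $O(N^{2/3})$ uniformly in $u$. We write $f_{N,u}$ for the perturbed version of $f_N$, which still satisfies \eqref{eq:deriv}.

\begin{lemma}\label{lem:sync}
Fix the parameters of either perturbed system. Let $q^1,q^2$ be the quantile functions of $R^1,R^2$ under $\E\langle\cdot\rangle$, with overlaps between vectors truncated to $[0,r]$. The following hold up to errors that tend to zero in mean over $u$.
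\begin{enumerate}[label=(\alph*)]
\item In the simple system, $\partial_\alpha f_{N,u}=\Phi(q^1)$ and $\partial_{h_l}f_{N,u}=-\frac12(m_{l+1}-m_l)\,\bar q^1_l$.
\item In the double system, $\Gamma(R^i)=\Phi(q^i)$ for $i=1,2$, and $\Gamma\big((R^1+R^2)/2\big)=\Phi\big((q^1+q^2)/2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textsl{Step 1: concentration.} We claim that
\begin{equation}\label{eq:var}
\operatorname{Var}(\log Z)\le CN\qquad\text{uniformly for }u_d\in[0,3].
\end{equation}
Include the terms $(U_i,\bg_i)$ in the root mark. By \ref{T3}, the variance given the root mark is bounded. The conditional mean is $C\sqrt N$--Lipschitz in the standard Gaussian variables that generate the fields and the perturbation at the root. Adding one term $U_i$ changes it by a quantity with second moment at most $\E\langle U(g)^2\rangle\le C$. The Gaussian and Poisson Poincar\'e inequalities give \eqref{eq:var}.

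\textsl{Step 2: the identities.} This is the argument in Panchenko (2013, Section 3.2). As a function of the coefficient $x$ of $H_d$, $\varphi(x)=\E\log Z$ is convex, with $|\varphi'|\le CN^{1/3}$ and $\varphi''=\E\langle(H_d-\langle H_d\rangle)^2\rangle$. By the convexity of $\log Z$ and \eqref{eq:var},
$$
\E\big|\langle H_d\rangle-\E\langle H_d\rangle\big|\le\varphi'(x+N^{1/4})-\varphi'(x-N^{1/4})+CN^{1/4}.
$$
Since $x$ is uniform on an interval of length $2^{-d}N^{1/3}$, the mean over $u$ of $\E\langle|H_d-\E\langle H_d\rangle|\rangle$ is at most $C_dN^{1/4}$. Multiply $H_d-\E\langle H_d\rangle$, evaluated at the first draw, by a bounded function $A$ of the overlaps of $s$ draws, and integrate by parts. We obtain \eqref{eq:GG} for the array of pairs $(R^1,R^2)$ and every monomial $\psi$, with an error of mean $O(N^{-1/12})$.

If the lemma failed, we could therefore choose a subsequence and values of $u$ along which one of its errors stays away from zero, while the errors in \eqref{eq:GG} vanish for all monomials $A$ and $\psi$. Along a further subsequence the array of pairs converges in law. By polynomial approximation, the limit satisfies \eqref{eq:GG} for all bounded $A$ and $\psi$. Hence \ref{T4} applies to $R^1$, $R^2$ and $R^1+R^2$. It suffices to prove the assertions for this limit.

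\textsl{Step 3: synchronization.} We follow Panchenko (2015). Suppose that the support of $(R^1_{12},R^2_{12})$ contains $(x,y)$ and $(x',y')$ with $x<x'$ and $y>y'$. By \eqref{eq:GG}, with positive probability $R^1_{12}<R^1_{13}$ and $R^2_{12}>R^2_{13}$. Ultrametricity forces $R^1_{23}=R^1_{12}$ and $R^2_{23}=R^2_{13}$, which contradicts the ultrametricity of $R^1+R^2$. So the two overlaps are comonotone. In the double system, the quantile function of their mean is then $(q^1+q^2)/2$. In the simple system $q^2=l$ on $[m_l,m_{l+1})$, by \ref{T3}, and \eqref{eq:deriv} gives the formula for $\partial_{h_l}f_{N,u}$.

\textsl{Step 4: one more term.} Let $E=\langle e^{U(g)}\rangle$ and let $E_s$ be the mean of $e^{U(g)}$ over $s$ draws. Then $\E\langle(E-E_s)^2\rangle\le1/s$. By Jensen's inequality, $\log E$ and $\log E_s$ have bounded second moments. Hence $\E\langle\log E_s\rangle\to\Gamma(R)$ as $s\to\infty$, uniformly over all Gibbs measures. For fixed $s$, $\E\langle\log E_s\rangle$ is the expectation of a bounded continuous function of $(R_{ij})_{i,j\le s}$.

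The same approximation holds for a cascade array with off--diagonal values $q_l$ and diagonal $r$, where each draw receives an independent normal term of variance $r-q_k$. For that array the limit in $s$ is $\Phi(q)$, by \ref{T3}. The last statement in \ref{T4} and the continuity of $\Phi$ now identify the limit of $\Gamma(R)$ with $\Phi$ evaluated at the limiting quantile function of $R$.
\end{proof}

\begin{lemma}\label{lem:split}
There is a constant $C$ such that, for all $\alpha\ge0$ and $h\pm\delta\in\mathcal H$,
$$
f_{2N}(\alpha,h)\ge\frac12f_N(\alpha,h+\delta)+\frac12f_N(\alpha,h-\delta)-C\|\delta\|_2^2-o(1).
$$
\end{lemma}

\begin{proof}
In the unperturbed simple system of size $2N$, give coordinate $j$ its own parameter $h+s_j\delta$, with $s_j\in[-1,1]$. Let $A(s)$ be the resulting value of $\E\log Z$. Integration by parts gives $\partial_{s_j}A=-\frac12\E\langle\xi_j\xi_j'\,\delta_{\tau\wedge\tau'}\rangle$. The $\xi_j$ are bounded, so $|\partial_{s_j}A|\le C\|\delta\|_2$, and a second integration by parts gives $|\partial^2_{s_j}A|\le C\|\delta\|_2^2$. Replace the values $s_j=0$ by independent random signs, one at a time. The first order terms have mean zero, so
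$$
A(0)\ge\E_sA(s)-CN\|\delta\|_2^2 .
$$
By changing $O(\sqrt N)$ signs on average, we can make exactly half of them positive within each label. Since $A$ is invariant under permutations that preserve the labels, $\E_sA(s)=A(s^*)+O(\sqrt N)$, where $s^*$ equals $1$ on the first half and $-1$ on the second. As $\Sigma_N^2\subset\Sigma_{2N}$, $A(s^*)$ is at least the value of $\E\log Z$ in the double system at $t=1$.

In the perturbed double system,
$$
\frac{d}{dt}\,\E\log Z=\alpha N\Big\{2\,\Gamma\Big(\frac{R^1+R^2}2\Big)-\Gamma(R^1)-\Gamma(R^2)\Big\}.
$$
By Lemma \ref{lem:sync}(b) and the concavity of $\Phi$, the mean of the braces over $u$ is at least $-o(1)$. By bounded convergence, the value at $t=1$ is at least the value at $t=0$ minus $o(N)$. Without the perturbation, the value at $t=0$ is $Nf_N(\alpha,h+\delta)+Nf_N(\alpha,h-\delta)$, by the additivity in \ref{T3}.
\end{proof}

\begin{lemma}\label{lem:initial}
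For every $h\in\mathcal H$, $f_N(0,h)\to\Psi(h)$.
\end{lemma}

\begin{proof}
A similar statement is used in Panchenko (2018). By additivity we may assume that there is only one label. Let $A(N,\mu)$ be $\E\log\sum_\tau\omega_\tau\sum_{\bxi}\exp\sum_jY_j(\tau)\xi_j$, where $\bxi$ runs over the vectors of type $\mu$ on the given finite support. Then $0\le A\le CN$, and $A$ is superadditive in the vector of counts $N\mu$. So, for rational $\mu$, $A(N,\mu)/N$ converges to its supremum $A_\infty(\mu)$, which is bounded and concave.

Let $T(W)$ be the term $\mathcal R_{(h,h_k)}[\,\cdot\,]$ in the definition of $\Psi$. Then $NT(W)$ is the analogue of $A$ for the sum over all types, with weights $\exp\{-\sum_jW(\xi_j)\}$. Consequently,
$$
0\le NT(W)-\max_\mu\Big\{A(N,\mu)-N\int W\,d\mu\Big\}=o(N).
$$
For the upper bound, note that there are $N^{O(1)}$ types. Applying $(\sum x_i)^\theta\le\sum x_i^\theta$, $\theta\le1$, at each level bounds $X_0$ for the whole sum by its maximum over types plus $O(\log N)$. Gaussian concentration at the root then costs $O(\sqrt{N\log N})$.

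Thus $T(W)=\sup_\mu\{A_\infty(\mu)-\int W\,d\mu\}$. By concave duality, $A_\infty(\mu)=\inf_W\{T(W)+\int W\,d\mu\}$ for rational $\mu$ with full support, and the right side is continuous at laws with full support. For types $\mu_N\to\mu$, the upper bound follows from the display. For the lower bound, split off a block containing almost all the coordinates and having a fixed rational type near $\mu$, and use superadditivity and $A\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
By \eqref{eq:var}, it is enough to show that $f_N(\alpha,0)\to\mathcal F_\vartheta$. Note that $f_N(\alpha,0)$ does not depend on the levels.

\textsl{Upper bound.} Fix $m$ and $h\in\mathcal H$. By Lemma \ref{lem:sync}(a) and \eqref{eq:average}, the mean over $u$ of $-\frac d{dt}f_{N,u}((1-t)\alpha,th)$ is at most $\max_{\mathcal Q}\{\alpha\Phi(q)+\frac12(h,q)_m\}+o(1)$. Integrating over $[0,1]$ and using Lemma \ref{lem:initial}, we get $\limsup f_N(\alpha,0)\le\mathcal F_\vartheta$.

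\textsl{A differentiable limit.} Fix $m$ and a subsequence along which $f_N(\alpha,0)$ tends to its lower limit. The functions $f_N$ are uniformly Lipschitz and bounded at the origin. Passing to a further subsequence, $f_{N/2^i}\to f^{(i)}$ locally uniformly, for each $i\ge0$. Lemma \ref{lem:split} with $\delta=0$ shows that $f^{(i)}$ decreases to a function $f$. With general $\delta$ it then gives, for every $x\ge0$,
\begin{equation}\label{eq:semi}
f(x,h)\ge\frac12f(x,h+\delta)+\frac12f(x,h-\delta)-C\|\delta\|_2^2 .
\end{equation}
Since $f\le f^{(0)}$, it suffices to bound $f(\alpha,0)$ from below. By a diagonal argument, $f$ is itself the limit of $f_{N,u}$, uniformly in $u$, along some sequence of sizes tending to infinity. We work along that sequence. By Lemma \ref{lem:initial}, $f(0,\cdot)=\Psi$.

Up to the smooth term involving $h_k\|\bxi\|_2^2$, each $f_{N,u}$ is convex in $(\sqrt{h_0},\sqrt{h_1-h_0},\dots,\sqrt{h_k-h_{k-1}})$, and so is $f$. Together with the semiconcavity \eqref{eq:semi}, this shows that $f(x,\cdot)$ is differentiable in the interior of $\mathcal H$. Gradients of convex functions converge wherever their limit is differentiable. Hence $\nabla_hf$ is jointly continuous there, and $\nabla_hf_{N,u}\to\nabla_hf$ uniformly in $u$. By Lemma \ref{lem:sync}(a),
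$$
\partial_{h_l}f(x,h)=-\tfrac12(m_{l+1}-m_l)\,q_l(x,h),
$$
where $q(x,h)\in\mathcal Q$ is the limit of $\bar q^1$. The same lemma and \eqref{eq:average} give
\begin{equation}\label{eq:HJ}
f(x_2,h)-f(x_1,h)\ge\int_{x_1}^{x_2}\big\{\Phi(q(x,h))-\epsilon_m\big\}\,dx,\qquad x_1<x_2 .
\end{equation}

\textsl{Lower bound.} The function $\Phi^*(\kappa)=\max_{\mathcal Q}\{\Phi(q)+\frac12(\kappa,q)_m\}$ is convex. Fix $h^0$ in the interior of $\mathcal H$ and define the continuous function
$$
\varphi(t)=\min_{\kappa\in\mathcal H,\ \kappa_k\le K}\big\{f(\alpha-t,h^0+t\kappa)+t\,\Phi^*(\kappa)\big\},\qquad0\le t\le\alpha .
$$
Given $t<\alpha$, let $\kappa$ be a minimizer, $h=h^0+t\kappa$ and $q=q(\alpha-t,h)$. Lemma \ref{lem:concave} provides an admissible $\kappa'$ with $\Phi^*(\kappa')=\Phi(q)+\frac12(\kappa',q)_m$. Use $(t\kappa+\eta\kappa')/(t+\eta)$ as a candidate at $t+\eta$. By the convexity of $\Phi^*$ and \eqref{eq:HJ},
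\begin{align*}
\varphi(t+\eta)-\varphi(t)&\le f(\alpha-t-\eta,h+\eta\kappa')-f(\alpha-t,h)+\eta\,\Phi^*(\kappa')\\
&\le\eta\Big\{-\Phi(q)+\epsilon_m-\frac12(\kappa',q)_m+\Phi^*(\kappa')\Big\}+o(\eta)=\eta\,\epsilon_m+o(\eta).
\end{align*}
So the upper right derivative of $\varphi$ never exceeds $\epsilon_m$, and $f(\alpha,h^0)=\varphi(0)\ge\varphi(\alpha)-\alpha\epsilon_m$. Letting $h^0\to0$,
$$
f(\alpha,0)\ge\inf_{\kappa\in\mathcal H}\{\Psi(\alpha\kappa)+\alpha\Phi^*(\kappa)\}-\alpha\epsilon_m\ge\mathcal F_\vartheta-\alpha\epsilon_m .
$$
Finally, $\epsilon_m$ can be made arbitrarily small.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:limit}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textsl{Step 1: concentration.} Put $\bS=\bX\bbe_0$ and $a(\bbe)=\bbe\cdot\bbe_0/|\bbe_0|^2$. We can write
\begin{equation}\label{eq:decomp}
\bX\bbe=a(\bbe)\bS+\widetilde\bX\,\big(\bbe-a(\bbe)\bbe_0\big),
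\end{equation}
where $\widetilde\bX$ is a copy of $\bX$ independent of $(\mathbf y,\bS)$. We condition on $(\mathbf y,\bS)$, on the event $\|\mathbf y\|_2^2+\|\bS\|_2^2\le Cn$, which holds w.h.p. Since $(\partial_t\ell)^2\le C\ell$, the function $\sqrt{L_n}$ is $C/\sqrt n$--Lipschitz in $\bX\bbe$.

For a compact $\mathcal T\subset\{|\bbe|\le R\}$, let $e(\mathcal T)$ be the conditional mean of $\min_{\mathcal T}\sqrt{L_n}$. This minimum deviates from $e(\mathcal T)$ by more than $\theta$ with probability at most $2e^{-c\theta^2p}$. Moreover, $e$ is $C$--Lipschitz for the Hausdorff distance and invariant under orthogonal maps that fix $\bbe_0$.

Let $\cO(\bbe)$ be the orbit of $\bbe$ under the permutations that fix $\bbe_0$, so that $L_n^*(\bbe)=\min_{\cO(\bbe)}L_n$. After rounding the coordinates to $\theta\mathbb Z$, only $e^{O(\sqrt p)}$ orbits remain, by the bound on the number of integer partitions. Therefore
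\begin{equation}\label{eq:unif}
\sup_{|\bbe|\le R}\Big|\sqrt{L_n^*(\bbe)}-e(\cO(\bbe))\Big|\convp0 .
\end{equation}

\textsl{Step 2: equicontinuity.} For a set $\cI$ of at most $\eta p$ indices, let $\cO_\cI(\bbe)$ be the orbit under those permutations that also fix $\cI$ pointwise. The set $\cO(\bbe)$ is a union of permuted copies of $\cO_\cI(\bbe)$. Each copy is determined by the images of $\cI$ and $\bbe_\cI$. So, up to Hausdorff distance $\theta$, there are at most $\binom p{|\cI|}(C/\theta)^{|\cI|}$ of them. By concentration, and choosing $\theta=\eta$,
\begin{equation}\label{eq:freeze}
0\le e(\cO_\cI(\bbe))-e(\cO(\bbe))\le C\sqrt{\eta\log(1/\eta)}
\end{equation}
for small $\eta$.

Now let $d(\nu_{\bbe},\nu_{\bbe'})\le\eta$. For large $p$, after permuting $\bbe'$, both $|\bbe-\bbe'|_1$ and $\big||\bbe|-|\bbe'|\big|$ are at most $2\eta$. The set $\cI=\{j:|\beta_j-\beta_j'|>\sqrt\eta\}$ has at most $2\sqrt\eta\,p$ elements. Outside $\cI$ the vectors differ by at most $\sqrt\eta$, so $\big||\bbe_\cI|-|\bbe'_\cI|\big|\le C\eta^{1/4}$. Hence an orthogonal map acting only on $\cI$ sends $\cO_\cI(\bbe)$ to within $C\eta^{1/4}$ of $\cO_\cI(\bbe')$.

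This map moves $\bbe_0$ by at most $C\eta^{1/4}$. Composing it with a rotation through an angle $O(\eta^{1/4})$, we obtain a map that fixes $\bbe_0$. Together with \eqref{eq:freeze}, this shows that $|e(\cO(\bbe))-e(\cO(\bbe'))|$ is small with $\eta$, uniformly in large $p$ and in $\bbe,\bbe'$.

\textsl{Step 3: a fixed finite profile.} Choose $N=2^jN_0$ as in Proposition \ref{prop:free}, with $2^j$ of order $\sqrt p$. Let $N/p\to1$ slowly enough that $\bbe_0$ contains $N$ coordinates with the required labels, and let $\cI$ be the set of the remaining ones. The vectors $a\bbe_0+(\bxi,\mathbf 0)$, $\bxi\in\Sigma_N$, form an orbit $\cO_\cI(\bbe)$ with $\nu_{\bbe}\to\nu$.

On this orbit $a(\bbe)\to a$. By \eqref{eq:decomp}, the linear predictors equal $aS_i+\bg_i^\top\bxi/\sqrt N$, up to an error of Euclidean norm $o_{\Pb}(\sqrt n)$, uniformly in $\bxi$. We may also couple $(y_i,S_i)$ with copies of $(Y,S)$ so that their mean squared distance tends to zero. By the Cauchy--Schwarz inequality, these changes affect $L_n$ by $o_{\Pb}(1)$, uniformly.

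Each term $U_i$ changes $\log Z$ by $O(1)$ in mean, and $\E|M-n|=o(N)$. So Proposition \ref{prop:free} gives
$$
\frac1N\log\sum_{\bbe'\in\cO_\cI(\bbe)}e^{-\vartheta nL_n(\bbe')}\convp\mathcal F_\vartheta .
$$
The sum has at most $C^N$ terms. Its logarithm divided by $-\vartheta n$ thus lies between $\min L_n-C/\vartheta$ and $\min L_n$. Hence $\min_{\cO_\cI(\bbe)}L_n\convp\cL_\alpha(\nu)$, and $L_n^*(\bbe)\convp\cL_\alpha(\nu)$ by \eqref{eq:freeze}.

Steps 2 and 3 show that $\cL_\alpha$ is uniformly continuous on bounded sets of finite profiles, so it extends to $\mathcal N$. Since these sets are totally bounded, a finite net and \eqref{eq:unif} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pen}]
The penalty is constant on orbits, so $L_n$ may be replaced by $L_n^*$ in \eqref{eq:est}. Also $I(\bbe)=I(\nu_{\bbe})+o(1)$, uniformly on the ball. The function $\cL_\alpha+I$ is lower semicontinuous, and it is continuous except possibly at $0=\nu_{\mathbf 0}$. Every element of $\mathcal N_R$ is a limit of profiles of vectors in the ball, and every such limit is in $\mathcal N_R$. The first two assertions follow from Theorem \ref{thm:main} and compactness.

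For the Sign penalty, the minimum value is concave in $\lambda$ and $J(\widehat\bbe_n)$ is a supergradient. It converges wherever the limit is differentiable.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ker}]
If $\bX\bv=\mathbf 0$, then $L_n^*(\bbe_0+\bv)=0$. Theorem \ref{thm:main} and compactness show that $\nu_{\bv}$ is uniformly close to $\cK_\alpha\cap\mathcal N_R$.

Conversely, let $V\in\cK_\alpha\cap\mathcal N_R$. Theorem \ref{thm:main} provides random vectors with $\nu_{\bv}\to V$ and $\|\bX\bv\|_2=o_{\Pb}(\sqrt n)$. The smallest positive singular value of $\bX$ tends to $1-\sqrt\alpha>0$. Projecting onto $\ker\bX$ and shrinking into the ball therefore moves $\bv$ by $o_{\Pb}(1)$. Apply this to a finite net of $\cK_\alpha\cap\mathcal N_R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:robust}]
By \eqref{eq:decomp}, the column space of $\bX$ is $\R\bS+\mathcal E$, where $\mathcal E$ is a uniform random subspace of $\R^n$ of dimension $p-1$, independent of $(\mathbf y,\bS)$. We may view $\mathcal E$ as the kernel of a Gaussian matrix with $n-p+1$ rows. The angle between $\mathcal E$ and any vector independent of it is w.h.p.\ bounded away from zero. So the constraint bounds both components of $a\bS+\bv$.

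Replacing each $S_i$ by its discretization then changes the minimum by $O(\eta)$ w.h.p., because $\phi$ is Lipschitz and the constraint can be restored by rescaling. After this replacement, the objective and the norm are continuous functions of $(a,\nu_{\bv})$, up to uniformly vanishing errors. Apply Corollary \ref{cor:ker} conditionally on $(\mathbf y,\bS)$, rescaling again to meet the constraint. The resulting limits for $\eta$ and $\eta'$ differ by $O(\eta+\eta')$, so we may let $\eta\to0$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:transition}}

Corollary \ref{cor:ker} and the lower semicontinuity of $J$ give the following criterion.
\begin{itemize}
\item[$(*)$] Let $\alpha<1$ and $\theta>0$. Suppose that, with probability not tending to zero, some $\bv\in\ker\bX$ satisfies $|\bv|\le C$ and $J(\bbe_0+\bv)\le J_0-\theta$. Then $\alpha\le\dS$.
\end{itemize}

\begin{lemma}\label{lem:cone}
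Let $\bz$ be the projection of $\bg$ onto a closed convex cone $\mathcal C_p$, with $|\bz|^2\convp\delta\in(0,1)$. Suppose that $J(\bbe_0+\rho\bz/|\bz|)\le J_0-\theta$ w.h.p., for some positive constants $\theta$ and $\rho\ne\|B_0\|$. Then $\dS>\delta$.
\end{lemma}

\begin{proof}
The map $\bv\mapsto J(\bbe_0+\rho\bv)$ is uniformly Lipschitz near the unit sphere. So w.h.p.\ the set
$$
\mathcal T=\{\bv\in\mathcal C_p:\ |\bv|=1,\ J(\bbe_0+\rho\bv)\ge J_0-\theta/2\}
$$
is at distance at least some $\eta>0$ from $\bz/|\bz|$. On $\mathcal T$ we then have $\bg\cdot\bv\le\bz\cdot\bv\le|\bz|(1-\eta^2/2)$.

Take $\alpha'<\delta<\alpha''$, both close to $\delta$. By \ref{T1} and \ref{T2}, w.h.p.\ the kernel of the first $\lfloor\alpha'p\rfloor$ rows contains a unit vector of $\mathcal C_p\setminus\mathcal T$. Project it onto the kernel of the first $\lfloor\alpha''p\rfloor$ rows. The new rows are independent of the vector, so it moves by $\{(\alpha''-\alpha')/(1-\alpha')\}^{1/2}+o_{\Pb}(1)$. If $\alpha''-\alpha'$ is small, $(*)$ applies to $\alpha''$.
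\end{proof}

We use cones of the form $\{D\le0\}$, where $D(\bv)=\bw\cdot\bv+|\bv_{\cI^c}|_1$ and $\bw$ is supported on $\cI$. Let $\bz_t$ have coordinates $g_j-tw_j$ on $\cI$ and $\sign(g_j)(|g_j|-t)_+$ elsewhere. It minimizes $\frac12|\bg-\bv|^2+tD(\bv)$, and
\begin{equation}\label{eq:width}
\bg\cdot\bv\le\bz_t\cdot\bv+tD(\bv)\qquad\text{for all }\bv\text{ and }t\ge0 .
\end{equation}
If $D(\bz_t)=0$, then $\bz_t$ is the projection of $\bg$ onto the cone. Suppose that $|\cI|/p\to\varepsilon'<1$ and $|\bw|^2\to w^2>0$. Then $D(\bz_t)\convp(1-\varepsilon')e_1(t)-w^2t$. By monotonicity, the zero of $D(\bz_t)$ converges to the zero of this limit.

\begin{proof}[Proof of Theorem \ref{thm:compare}]
(a) Let $\cI$ be the support of $\bbe_0$ and $\bw=\sign(\bbe_0)-J(\bbe_0)\bbe_0/|\bbe_0|$. Then $|\bw|^2\to\varepsilon-J_0^2$ and $|\bz_t|^2\convp\Delta(t)$. For $|\bv|=1$ and $\rho>0$,
$$
|\bbe_0+\rho\bv|\le|\bbe_0|+\rho\,\frac{\bbe_0\cdot\bv}{|\bbe_0|}+\min\Big\{\frac{\rho^2}{2|\bbe_0|},\,2\rho\Big\}.
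$$
Expanding the $\ell_1$ norm, we see that $J(\bbe_0+\rho\bv)\le J(\bbe_0)$ implies
\begin{equation}\label{eq:compet}
D(\bv)+\frac2p\sum_{j\in\cI}\Big(-\sign(\beta_{0,j})v_j-\frac{|\beta_{0,j}|}\rho\Big)_+\le J(\bbe_0)\min\Big\{\frac\rho{2|\bbe_0|},\,2\Big\}.
\end{equation}
If $\alpha>\dloc$, choose $t$ with $\Delta(t)<\alpha$. By \eqref{eq:width}, every direction satisfying \eqref{eq:compet} for some $\rho\le\rho_0$ has $\bg\cdot\bv\le|\bz_t|+Ct\rho_0$. For small $\rho_0$, \ref{T1} gives the first claim.

For the second claim, apply Lemma \ref{lem:cone} to $\{D\le0\}$. If $J_0^2<\varepsilon$, the projection corresponds in the limit to the minimizer of $\Delta$. If $J_0^2=\varepsilon$, then $\bw=\mathbf 0$ and the projection is $\bg_\cI$. In both cases $|\bz|^2\convp\dloc\in(0,1)$. The profile of $\bz/|\bz|$ converges to a variable $V$ with Gaussian tails that is not a multiple of $B_0$. As $D(\bz)=0$, the terms of first order in $\rho$ cancel, and sign changes contribute $o(\rho^2)$. Thus
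$$
\E|B_0+\rho V|-J_0\|B_0+\rho V\|=-\frac{J_0\,\rho^2}{2\|B_0\|}\Big\{1-\frac{(\E B_0V)^2}{\|B_0\|^2}\Big\}+o(\rho^2),
$$
which is negative for small $\rho$. Hence $\dS>\dloc$.

(b) Here $J_0^2=\varepsilon$. Choose $t$ with $e_0(t)=\dL$. Since $\dL\le5\varepsilon+e_2(2)<0.07<e_0(\sqrt3)$, we have $t^2>3$. Integration by parts gives $e_{j+1}+te_j=je_{j-1}$ for $j\ge1$. Therefore $e_3<3e_2/t<te_2$, and then $2e_1=e_3+te_2<2te_2$. It follows that $te_0=te_2+t^2e_1>(1+t^2)e_1$. On the other hand, $e_0=\dL\le\varepsilon(1+t^2)+e_2$. Hence
$$
\varepsilon\ge\frac{te_1}{1+t^2}>\frac{e_1^2}{e_0}.
$$
Now take $\cI=\{1\}$ and $w_1=(p\,e_1/t)^{1/2}$. The projection onto $\{D\le0\}$ satisfies $|\bz|^2\convp te_1+e_2=\dL$ and $|\bz|_1\convp e_1$. So $J(\bz)\convp e_1/\sqrt{e_0}<J_0$, and Lemma \ref{lem:cone} applies with a large $\rho$.

(c) Use $D$ as in (a), and let $t>0$ attain the minimum that defines $\dL$. Then $\Delta(t)=\dL-J_0^2t^2$. Here $\E|B_0|>1$, and $J_0\to0$ as $b\to\infty$. Up to $o(1)$, the right side of \eqref{eq:compet} is at most $\min\{J_0^2\rho/2,2J_0\}$. We bound $\bg\cdot\bv$ uniformly over the directions that satisfy \eqref{eq:compet}, omitting $o_{\Pb}(1)$ terms. We use that $\sqrt{\dL-x}\le\sqrt{\dL}-x/2$.

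If $\rho\le t/2$, then \eqref{eq:width} gives $\bg\cdot\bv\le\sqrt{\dL}-J_0^2t^2/4$.

If $\rho>t/2$, let $\bu$ be the indicator vector of $\{j:\beta_{0,j}=1,\ g_j\le-4/t\}$. Then $|\bu|^2$ converges to a number $\gamma$ that stays away from zero as $b\to\infty$. Put $\theta=\min(1,t^{-2})$. The second term in \eqref{eq:compet} is at least $-2\theta\,\bu\cdot\bv-4\theta\gamma/t$. Thus
$$
\bg\cdot\bv\le|\bz_t+2t\theta\bu|+4\theta\gamma+2tJ_0 .
$$
On the support of $\bu$ we have $w_j\ge0$, so the coordinates of $\bz_t$ there are at most $-4/t$. Hence $|\bz_t+2t\theta\bu|^2\le\dL-16\theta\gamma+4t^2\theta^2\gamma\le\dL-12\theta\gamma$, and $\bg\cdot\bv\le\sqrt{\dL}-2\theta\gamma+2tJ_0$.

For large $b$ both bounds are smaller than $\sqrt{\dL}$. By \ref{T1}, recovery holds w.h.p.\ for some $\alpha<\dL$. Theorem \ref{thm:threshold}(b), whose proof below uses only Corollary \ref{cor:ker}, gives $\dS\le\alpha$.
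\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(b) Since $\cK_\alpha$ decreases with $\alpha$, there is $V\in\cK_\alpha$ with $J(B_0+V)<J_0$. We have $B_0+V\ne0$, because $\cL_\alpha(0)=\|B_0\|^2>0$. So $J$ is continuous at $B_0+V$, and Corollary \ref{cor:ker} gives w.h.p.\ a feasible vector with a smaller ratio than $\bbe_0$.

(a) If $\alpha>1$ the kernel is trivial, so let $\dS<\alpha_1<\alpha_2<\alpha\le1$. Suppose that, with probability not tending to zero, there is a feasible $\bbe\ne\bbe_0$ with $J(\bbe)\le J(\bbe_0)$. We show that dropping some rows makes this inequality strict by a constant.

By Theorem \ref{thm:compare}(a), we may assume $|\bbe-\bbe_0|\ge\rho_0$. Also $|\bbe|\ge c$, because $\bX\bbe=\bX\bbe_0$. Put $s=1/|\bbe|$ and $\bu=s\bbe$. Then
$$
|\bu|=1,\qquad0<s\le C,\qquad|\bu-s\bbe_0|\ge c,\qquad\bX(\bu-s\bbe_0)=\mathbf 0 .
$$
We claim that, for a small constant $\eta$, w.h.p.\ every such $\bu$ has at least $\alpha_2p$ coordinates with $|u_j|\ge\eta$. Consider the vectors $\bu-s\bbe_0$ that satisfy the first three conditions and violate the claim. They have a $C\eta$--net with at most $2^p(C/\eta)^{\alpha_2p+1}$ points. For each point $\bv$ of the net, $\Pb(\|\bX\bv\|_2\le C\eta\sqrt n)\le(C'\eta)^n$. Since $\alpha>\alpha_2$ and the operator norm of $\bX$ is bounded w.h.p., a union bound proves the claim.

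Consider now the polytope of vectors $\bd$ supported on these coordinates, with $\|\bd\|_\infty\le\eta$, that are orthogonal to $\bu$, to $\sign(\bu)$ and to the first $\lfloor\alpha_1p\rfloor$ rows of $\bX$. An extreme point has at least $(\alpha_2-\alpha_1)p-2$ coordinates equal to $\pm\eta$. For such a point,
$$
|\bu+\bd|_1=|\bu|_1,\qquad|\bu+\bd|^2\ge1+\eta^2(\alpha_2-\alpha_1)-o(1).
$$
Hence $J(\bu+\bd)\le J_0-2\theta$ for some $\theta>0$. For a small constant $\theta'>0$, the vector
$$
\bbe'=\frac{\bu+\bd+\theta'\bbe_0}{s+\theta'}
$$
has bounded norm, satisfies the first $\lfloor\alpha_1p\rfloor$ equations and has $J(\bbe')\le J_0-\theta$. By $(*)$, $\alpha_1\le\dS$, a contradiction.
\end{proof}

\small
\section*{References}
\begin{description}[itemsep=0pt]
\item Amelunxen, D., Lotz, M., McCoy, M. \& Tropp, J. (2014). Living on the edge: phase transitions in convex programs with random data. \textsl{Information and Inference}, \textbf{3}, 224-294.
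\item Auffinger, A. \& Chen, W.-K. (2015). The Parisi formula has a unique minimizer. \textsl{Communications in Mathematical Physics}, \textbf{335}, 1429-1444.
\item Barbier, J. \& Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \textsl{Probability Theory and Related Fields}, \textbf{174}, 1133-1185.
\item Bereyhi, A., M\"uller, R. \& Schulz-Baldes, H. (2019). Statistical mechanics of MAP estimation: general replica ansatz. \textsl{IEEE Transactions on Information Theory}, \textbf{65}, 7896-7934.
\item Bianco, A., Boente, G. \& Chebi, G. (2019). Penalized robust estimators in logistic regression with applications to sparse models. arXiv:1911.00554.
\item Bianco, A. \& Yohai, V. (1996). Robust estimation in the logistic regression model. \textsl{Lecture Notes in Statistics}, \textbf{109}, 17-34.
\item Donoho, D. \& Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \textsl{Journal of the American Mathematical Society}, \textbf{22}, 1-53.
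\item Fan, J. \& Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \textsl{Journal of the American Statistical Association}, \textbf{96}, 1348-1360.
\item Franz, S. \& Leone, M. (2003). Replica bounds for optimization problems and diluted spin systems. \textsl{Journal of Statistical Physics}, \textbf{111}, 535-564.
\item Franz, S. \& Parisi, G. (2016). The simplest model of jamming. \textsl{Journal of Physics A}, \textbf{49}, 145001.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \textsl{Lecture Notes in Mathematics}, \textbf{1317}, 84-106.
\item Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. \textsl{Communications in Mathematical Physics}, \textbf{233}, 1-12.
\item Guerra, F. \& Toninelli, F. (2002). The thermodynamic limit in mean field spin glass models. \textsl{Communications in Mathematical Physics}, \textbf{230}, 71-79.
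\item Montanari, A. \& Zhou, K. (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.
\item Mourrat, J.-C. (2021). Nonconvex interactions in mean-field spin glass models. \textsl{Probability and Mathematical Physics}, \textbf{2}, 281-339.
\item Panchenko, D. (2013). \textsl{The Sherrington--Kirkpatrick Model}. Springer, New York.
\item Panchenko, D. (2015). The free energy in a multi-species Sherrington--Kirkpatrick model. \textsl{Annals of Probability}, \textbf{43}, 3494-3513.
\item Panchenko, D. (2018). Free energy in the Potts spin glass. \textsl{Annals of Probability}, \textbf{46}, 829-864.
\item Rahimi, Y., Wang, C., Dong, H. \& Lou, Y. (2019). A scale-invariant approach for sparse signal recovery. \textsl{SIAM Journal on Scientific Computing}, \textbf{41}, A3649-A3672.
\item Salehi, F., Abbasi, E. \& Hassibi, B. (2019). The impact of regularization on high-dimensional logistic regression. \textsl{Advances in Neural Information Processing Systems}, \textbf{32}.
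\item Stojnic, M. (2023). Fully lifted random duality theory. arXiv:2312.00070.
\item Sur, P. \& Cand\`es, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \textsl{Proceedings of the National Academy of Sciences}, \textbf{116}, 14516-14525.
\item Thrampoulidis, C., Abbasi, E. \& Hassibi, B. (2018). Precise error analysis of regularized $M$-estimators in high dimensions. \textsl{IEEE Transactions on Information Theory}, \textbf{64}, 5592-5628.
\item Vilucchio, M., Dandi, Y., Gerbelot, C. \& Krzakala, F. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.
\item Xu, Y., Narayan, A., Tran, H. \& Webster, C. (2021). Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing. \textsl{Applied and Computational Harmonic Analysis}, \textbf{55}, 486-511.
\item Yin, P., Esser, E. \& Xin, J. (2014). Ratio and difference of $\ell_1$ and $\ell_2$ norms and sparse representation with coherent dictionaries. \textsl{Communications in Information and Systems}, \textbf{14}, 87-109.
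\item Yu, L. \& Huang, N. (2026). Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm. arXiv:2605.25397.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \textsl{Annals of Statistics}, \textbf{38}, 894-942.
\end{description}

\end{document}
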